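# Verifying Declared Privacy Budgets in Heterogeneous Differentially Private Federated Learning: Exact Limits in a High-Dimensional Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous differentially private federated learning (DPFL), a client can earn weight or payment by declaring a larger privacy budget than it spends. We ask whether an untrusted server can detect this when the client may run any mechanism. We give an asymptotically exact answer in a model with a Gaussian signal in dimension $p$ and a Poisson($N$) number of isotropic Gaussian records per client. We assume that $N\ll p$, that $\delta=o(1/N)$ is not extremely small, that privacy noise is not negligible, and that the server has a sufficiently informative reference for the signal.

An $(\epsilon,\delta)$-DP client can imitate an update with noise variance $p/(N\mu)^2$ per coordinate when $\mu<m_\epsilon$, and is caught when $\mu>m_\epsilon$, where
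$$m_\epsilon=2\sinh(\epsilon)\,\phi\big(\Phi^{-1}(1/(1+e^{\epsilon}))\big)$$
and $\phi,\Phi$ are the standard normal density and distribution function. We also find the threshold for every integrable privacy profile and every probability of escaping detection.

The imitation uses a new mechanism whose noise is shaped along the client's own records. It shows that the $\epsilon$ of the Gaussian mechanism can be overstated undetectably by a factor of order $\sqrt{\log(1/\delta)}$. If honest clients run the new mechanism instead, $\epsilon$ becomes verifiable to any fixed precision. The mechanism also attains the exact minimax constant for $(\epsilon,\delta)$-DP Gaussian mean estimation in this regime.

## 1. Introduction

When clients choose their own privacy budgets, their updates differ in value. Servers therefore weight clients by their declared budgets (Liu et al., 2021), and data markets pay for them (Fallah et al., 2024). Both practices reward overstatement.

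Malekmohammadi, Yu and Cao (2024) identified this weakness and proposed Robust-HDP, which ignores declarations and estimates the noise in each update. This stops a client who only changes the number it reports. A client can, however, also change its mechanism. A vector generated without any data can have any noise level. A more careful client might produce an update that is as accurate as promised and still spend less privacy than it declares.

This leaves the underlying question open: *how much of a client's privacy expenditure can be verified from its updates?* We answer it asymptotically in the Gaussian model of Section 3.1, under the growth conditions stated there. Our contributions are as follows.

- We attach a number $m(d)$ to each privacy profile $d$. For $N\ll p$, it gives the exact threshold between budgets that can be forged and budgets that cannot (Theorem 3.5).
- We show that a cosine test attains this threshold, and we give the necessary and sufficient quality of the server's reference (Theorem 3.3).
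- We construct the optimal forger, the *shaped mechanism* (Theorem 3.4). It is private on all datasets, and its error on Gaussian data has no $\log(1/\delta)$ factor. This yields the exact minimax constant for private Gaussian mean estimation when $N\ll p$ (Corollary 4.2).
- We propose Verified-HDP, which verifies declared budgets without trusted data. It needs an honest majority, detectable correlation between honest updates, and clients who do not share records (Theorem 3.6).

## 2. Related work

**Differential privacy.** Datasets are finite multisets. Two are neighbors if one is obtained from the other by adding a record. We describe guarantees by privacy profiles (Balle et al., 2018).

**Definition 2.1.** Laws $P,P'$ are *$d$-close* if
$$P(A)\le e^tP'(A)+d(t)\quad\text{and}\quad P'(A)\le e^tP(A)+d(t)$$
for all events $A$ and all $t\ge0$. A mechanism is *$d$-DP* if its output laws on neighbors are $d$-close. A *profile* is a non-increasing integrable function $d:[0,\infty)\to[0,1]$.

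With $d_\epsilon=\mathbf 1_{[0,\epsilon)}$, being $(d_\epsilon+\delta)$-DP is the same as being $(\epsilon,\delta)$-DP. We use "$(\epsilon,\delta)$-close" in the same way. The profile of the pair $\mathcal N(0,1),\mathcal N(\mu,1)$ defines $\mu$-Gaussian DP, or $\mu$-GDP (Dong et al., 2022).

**Verifying privacy.** Cryptographic protocols prove that a randomizer was run correctly on committed inputs (Ambainis et al., 2004; Kato et al., 2021; Biswas & Cormode, 2022). They do not establish that those inputs are real data. Auditing bounds privacy loss from below by inserting known records (Steinke et al., 2023), and Andrew et al. (2024) do so with a cosine statistic. Our server can neither insert nor see a record.

Scoring one report against others is the idea of peer prediction (Miller et al., 2005). Ghosh et al. (2014) and Wang et al. (2016) use it to buy private bits. We study high-dimensional updates computed from many records by an arbitrary mechanism.

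**Private mean estimation.** That accuracy forces correlation with individual records is the fingerprinting principle (Bun et al., 2014; Dwork et al., 2015). We use its Bayesian form, as in Narayanan (2023). For Gaussian means it gives error $\Omega(p/(N\epsilon))$ without a sharp constant (Kamath et al., 2022).

The estimators known to us that avoid a multiplicative $\sqrt{\log(1/\delta)}$ need $N\gtrsim p$ (e.g., Brown et al., 2021). For $N\ll p$, the standard estimators add Gaussian noise and pay this factor (e.g., Tsfadia et al., 2022). The factor is necessary for worst-case and general sub-Gaussian data (Steinke & Ullman, 2016; Cai et al., 2021). Moreover, broad classes of data-independent noise behave like Gaussian noise in high dimension (Dong et al., 2021). To our knowledge, both the removal of this factor for Gaussian data with $N\ll p$ and the sharp constant are new.

Our mechanism borrows several ingredients:

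- pairwise filtering (Tsfadia et al., 2022) and propose-test-release (Dwork & Lei, 2009);
- the stability of greedy matching under deletion of a vertex (Karp et al., 1990);
- noise built from random combinations of records (Ghazi et al., 2023);
- the two-level densities of optimal single-record randomizers (Bhowmick et al., 2018; Asi et al., 2022).

## 3. The Verified-HDP algorithm for heterogeneous DPFL

We first describe the model and the quantity that can be verified. We then give the algorithm and its guarantees. Proofs are in Appendix B.

### 3.1. Signal and noise in clients' updates

A record can be viewed as a per-sample gradient after subtracting what is publicly predictable.

**Assumption 3.1 (Gaussian model).** The signal is $\theta\sim\mathcal N(0,\tau^2I_p)$. Given $\theta$, a client holds a Poisson($N$) number of independent records from $\mathcal N(\theta,I_p)$, independently of other clients. It computes its update $Y\in\mathbb R^p\cup\{\bot\}$ from these records and from randomness independent of $\theta$ and of all records. The server knows $\tau$ and $N$.

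Privacy is always required on all datasets, whether or not they follow this model.

An *ideal update of strength $\mu>0$* is
$$Y=\theta+\frac{\sqrt p}{N\mu}W,\qquad W\sim\mathcal N(0,I_p)\text{ independent of }\theta .$$
For small $\tau$, this is approximately the output of the clipped Gaussian mechanism with noise multiplier $1/\mu$. Each coordinate of $Y$ has correlation
$$\rho(\mu)=\frac{\tau N\mu}{\sqrt{p+\tau^2N^2\mu^2}}$$
with the corresponding coordinate of $\theta$.

The server holds a *reference* $Z=\theta+sW_0$, hidden from the client, where $W_0$ is an independent standard Gaussian vector. Its known quality is $r=\tau/\sqrt{\tau^2+s^2}$. In Verified-HDP the reference is another client's update.

All limits are taken as $N,p\to\infty$. Profiles, budgets $\epsilon$, strengths and the number of clients are fixed, while $\tau,r,\delta$ may vary. With $L=\log(1/\delta)$, we use two sets of conditions:

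- **(V)**, for verification: $\delta N\to0$, $\ \tau N=O(\sqrt p)$ and $r\tau N\to\infty$.
- **(S)**, for the shaped mechanism: $\delta\le1/N$, $\ L^2=o(N)$ and $NL^3=o(p)$.

The condition $\tau N=O(\sqrt p)$ says that privacy noise is not negligible next to the signal. For example, both sets hold when $N=p^a$, $\delta=N^{-2}$, $\tau N=p^b$ and $r=1$, for any $0<a<1$ and $0<b\le1/2$.

### 3.2. The verifiable part of a privacy guarantee

We write $\phi$ for the standard normal law as well as its density.

**Definition 3.2.** The *shift* of a profile is
$$m(d)=\sup\Big\{\int y\,dQ(y):\ Q\text{ is $d$-close to }\phi\Big\}.$$
For $0<\pi\le1$, we abbreviate the profile $\min\{1,d/\pi\}$ by $d/\pi$.

For $\mu$-GDP, closeness implies $Q(y>t)\le1-\Phi(t-\mu)$ (Dong et al., 2022), with equality for $\mathcal N(\mu,1)$. The shift is therefore $\mu$.

For $d_\epsilon$, closeness means $e^{-\epsilon}\le dQ/d\phi\le e^\epsilon$. The mean is uniquely maximized by the ratio $e^\epsilon$ on the upper tail of $\phi$-mass $1/(1+e^\epsilon)$ and the ratio $e^{-\epsilon}$ elsewhere. Hence
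$$m_\epsilon:=m(d_\epsilon)=2\sinh(\epsilon)\,\phi\Big(\Phi^{-1}\Big(\frac1{1+e^\epsilon}\Big)\Big).$$
This is continuous and strictly increasing in $\epsilon$. It is about $0.80\,\epsilon$ for small $\epsilon$, and $m_1\approx0.776$.

### 3.3. Description of the Verified-HDP algorithm

**The server's test.** Let $h(y)=y-\sqrt y\,p^{-1/4}$. The *cosine test at level $\mu$* accepts when
$$\cos\angle(Y,Z)\ge h\big(r\rho(\mu)\big).$$
It rejects $Y=0$ and $Y=\bot$.

**The client's mechanism.** If vectors $b_j$ satisfy $\sum_jb_jb_j^\top\preceq I$, standard Gaussian noise can be written as
$$\sum_jG_jb_j+\Big(I-\sum_jb_jb_j^\top\Big)^{1/2}W,\qquad G_j\sim\phi .$$
Now draw each $G_j$ from another law $Q$. This adds a multiple of $\sum_jb_j$ to the mean. Removing record $j$ has exactly the effect of changing the law of $G_j$ back to $\phi$. The privacy cost is thus that of a one-dimensional pair, which we are free to optimize.

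Algorithm 1 applies this idea to centered records and enforces the matrix inequality privately.

> **Algorithm 1: Shaped mechanism**
>
> **Input:** a dataset; public $N,\delta,\mu$; a law $Q$ with mean $m$ and variance $V_Q$; a constant $\sigma\in(0,1)$ with $\sigma m>\mu$.
>
> Set $\gamma=5\sqrt{(\log N)/p}$, $\ \kappa=(1-\sigma^2)/2$ and $c_0^2=1+\sigma^2(V_Q+m^2-1)N/p$.
>
> 1. Two records *conflict* if $\big|\|x-x'\|^2/(2p)-1\big|>\gamma$. Scan conflicting pairs in lexicographic order, and delete both records whenever both are still present.
> 2. Let $U=\{x_1,\dots,x_\ell\}$ be the survivors and $\bar x$ their mean. Let $B$ have columns $(x_j-\bar x)/\sqrt p$, and let $J=I_\ell-\mathbf 1\mathbf 1^\top/\ell$. Compute
> $$\mathrm{irr}(U)=\min\Big\{2,\ \frac{|\ell-N|}{N^{3/4}}+\frac{\|B^\top B-J\|_{\rm op}}{\kappa}\Big\},\qquad \mathrm{irr}(\emptyset)=2.$$
> 3. Return $\bot$ if $\mathrm{irr}(U)>1$ or $\mathrm{irr}(U)+\mathrm{Lap}(1/(4L))>1/2$.
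> 4. Draw $G\sim Q^{\otimes\ell}$ and $W,W'\sim\mathcal N(0,I_p)$ independently, and set
> $$X=\frac{\sigma mN}{\sqrt p}\,\bar x+\sigma BG+(I-\sigma^2BB^\top)^{1/2}W.$$
> 5. Return $\displaystyle Y=\frac{\sqrt p}{N}\Big(\frac X{\sigma m}+\Big(\frac1{\mu^2}-\frac{c_0^2}{\sigma^2m^2}\Big)^{1/2}W'\Big)$.

Under (S), $c_0\to1$, so the last step is eventually well defined. For $(\epsilon,\delta)$-DP one can take $Q$ to be the two-level law of Section 3.2 for a budget slightly below $\epsilon$.

> **Algorithm 2: Verified-HDP**
>
> **Input:** mean dataset sizes $N_i$ and declared budgets $\epsilon_i>0$ of $n$ clients; a tolerance $\alpha\in(0,1)$.
>
> 1. Set $\mu_i=m_{(1-\alpha)\epsilon_i}$. Let $\rho_i$ be $\rho(\mu_i)$ computed with $N_i$.
> 2. Clients send their updates simultaneously. An honest client runs an $(\epsilon_i,\delta)$-DP shaped mechanism of strength $\mu_i$.
> 3. Call $i$ and $j$ *consistent* if $i=j$ or $\cos\angle(Y_i,Y_j)\ge h(\rho_i\rho_j)$.
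> 4. Accept each client that is consistent with more than $n/2$ clients.

### 3.4. Reliability of the test

**Theorem 3.3.** *Suppose Assumption 3.1 and (V) hold.*

1. *The cosine test at level $\mu$ accepts ideal updates of strength at least $\mu$ with probability tending to one.*
2. *If it accepts a sequence of $(d+\delta)$-DP mechanisms with probabilities whose limit superior is $\pi>0$, then $m(d/\pi)\ge\mu$.*

*The condition $r\tau N\to\infty$ is necessary. If $r\tau N$ is bounded instead, no test based on $(Y,Z)$ separates an ideal update from a suitable data-independent update with vanishing error.*

In particular, the noise level of an update, considered on its own, certifies no privacy expenditure.

### 3.5. Privacy and accuracy of the shaped mechanism

**Theorem 3.4.** *Let $d$ be a profile and $0<\mu<m(d)$. There are $Q$ and $\sigma$, depending only on $(d,\mu)$, for which Algorithm 1 has the following properties under (S).*

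1. *It is eventually $(d+\delta)$-DP on all datasets.*
2. *On a Poisson($N$) sample from $\mathcal N(\theta,I_p)$,*
$$\sup_{\theta\in\mathbb R^p}\mathrm{TV}\Big(\mathrm{Law}_\theta(Y),\ \mathcal N\Big(\theta,\frac{p}{N^2\mu^2}I_p\Big)\Big)\to0.$$

### 3.6. Optimality of Verified-HDP

A *test* may use the update, $\theta$ itself, and any variables that are independent of the client's records and randomness given $\theta$. It is *complete at $\mu$* if it accepts the ideal update of strength $\mu$ with probability tending to one.

**Theorem 3.5 (Exact limit of verification).** *Suppose Assumption 3.1, (V) and (S) hold. Fix a profile $d$, a strength $\mu$ and $\pi\in(0,1]$.*

1. *If $m(d/\pi)<\mu$, the cosine test at level $\mu$ accepts every sequence of $(d+\delta)$-DP mechanisms with probabilities whose limit superior is below $\pi$.*
2. *If $m(d/\pi)>\mu$, some $(d+\delta)$-DP mechanism is accepted with probability at least $\pi-o(1)$ by every test that is complete at $\mu$.*

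*Since $d_\epsilon/\pi=d_\epsilon$, an $(\epsilon,\delta)$-DP client is caught with probability tending to one if $m_\epsilon<\mu$. It can pass with probability tending to one if $m_\epsilon>\mu$.*

**Theorem 3.6 (Verified-HDP).** *Suppose Assumption 3.1 holds for a fixed number of clients with $N_i=\Theta(N)$, and that more than half are honest. The others may share randomness. Assume (S), $\delta N\to0$, $\tau N=O(\sqrt p)$ and $\tau N/p^{1/4}\to\infty$. Then, with probability tending to one, Algorithm 2 accepts every honest client and rejects every client $i$ whose update is $(\epsilon,\delta)$-DP for a fixed $\epsilon<(1-\alpha)\epsilon_i$.*

**Discussion.** The forger in Theorem 3.5 delivers the promised accuracy and only misstates its cost. A declared budget is therefore verifiable only when the prescribed mechanism extracts the most accuracy that the budget allows. This is why Verified-HDP prescribes the optimal forger.

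The factor $1/\pi$ reflects gambling: a client can spend more privacy on a fraction $\pi$ of runs and send nothing otherwise. For $(\epsilon,\delta)$-DP with $\delta=o(1/N)$, gambling does not help.

## 4. Consequences

We apply these theorems to four further questions.

**RQ1: Can the budget of the Gaussian mechanism be verified?** Consider the $\mu$-GDP update
$$Y_{\rm G}=\frac1N\Big(\sum_j\mathrm{clip}(x_j,c)+\frac c\mu W\Big),\qquad c^2=(1+\gamma)(1+\tau^2)p,$$
where $\mathrm{clip}(x,c)=x\min\{1,c/\|x\|\}$.

**Corollary 4.1.** *Suppose Assumption 3.1, (V) and (S) hold, and $\tau\to0$. Then $Y_{\rm G}$ passes the cosine test at every level $\mu'<\mu$ with probability tending to one. If $m_\epsilon>\mu$, some $(\epsilon,\delta)$-DP update $Y$ satisfies $\mathrm{TV}\big((\theta,Y),(\theta,Y_{\rm G})\big)\to0$.*

The smallest budget at which $Y_{\rm G}$ is DP with slack $\delta$ is $(1+o(1))\mu\sqrt{2L}$, which diverges. The forger's budget is constant. A client can thus overstate $\epsilon$ by a factor of order $\sqrt{\log(1/\delta)}$ against any server, including one that runs Robust-HDP.

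The GDP parameter behaves differently. No $\mu_0$-GDP client with $\mu_0<\mu'$ passes the test at level $\mu'$ with probability tending to one.

**RQ2: What is the best accuracy that a budget can buy?**

**Corollary 4.2 (Exact minimax constant).** *Assume (S) and $\delta N\to0$. Consider estimating $\theta\in\mathbb R^p$ from a Poisson($N$) sample of $\mathcal N(\theta,I_p)$. Then*
$$\sup_{\hat\theta\ (\epsilon,\delta)\text{-DP}}\ \inf_\theta\ \Pr\nolimits_\theta\Big(\|\hat\theta-\theta\|\le\frac p{N\mu}\Big)\longrightarrow\begin{cases}1&\text{if }\mu<m_\epsilon,\\0&\text{if }\mu>m_\epsilon.\end{cases}$$

At the same $(\epsilon,\delta)$, the Gaussian mechanism with clipping radius $\sqrt p$ has noise variance larger by the factor $(2+o(1))(m_\epsilon/\epsilon)^2\log(1/\delta)$.

**RQ3: Do certificates add up over rounds?** Fix a number of rounds $E$. Let $\theta$ and each record consist of $E$ blocks of dimension $p$, distributed as in Assumption 3.1 in dimension $Ep$. Before sending update $e$, the client may learn the earlier signal blocks exactly.

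**Corollary 4.3.** *Assume (V), with a reference for each block. Suppose the client's transcript is $(d+\delta)$-DP for every value of its side information. If it passes the tests at levels $\mu_1,\dots,\mu_E$ in all rounds with probability tending to $\pi>0$, then $m(d/\pi)\ge(\sum_e\mu_e^2)^{1/2}$.*

This matches the composition rule of GDP.

**RQ4: What do clients gain by pooling their records?**

**Corollary 4.4.** *Suppose Assumption 3.1, (V) and (S) hold, except that a fixed group of $k$ clients runs one $(\epsilon,\delta)$-DP mechanism on its pooled records. If $\sqrt k\,m_\epsilon>\mu$, the group can imitate $k$ conditionally independent ideal updates of strength $\mu$ with vanishing total variation error. If $\sqrt k\,m_\epsilon<\mu$, a cosine test on the group's average separates it from such updates with vanishing error.*

## 5. Conclusion

In the high-dimensional Gaussian model, the shift of a privacy profile determines what an untrusted server can verify. The usual Gaussian mechanism leaves an unbounded gap between the declared and the verifiable $\epsilon$. Shaping the noise along the records closes this gap and attains the optimal accuracy.

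---

# Appendix

## A. Notation and lemmas

We use the following standard facts.

- **(F1)** $\Pr(|\chi_p^2/p-1|>\gamma)\le2e^{-p\gamma^2/8}$ for $0<\gamma<1$.
- **(F2)** A standard Gaussian $p\times k$ matrix $\Gamma$ with $k\le p$ satisfies $\|\Gamma^\top\Gamma/p-I\|_{\rm op}=O_P(\sqrt{k/p})$ (Vershynin, 2018, Theorem 4.6.1).
- **(F3)** $(\chi_k^2-k)/\sqrt{2k}$ converges to $\phi$ in total variation.
- **(F4)** If $D$ is a Poisson($N$) sample and $x$ is one more independent record, then $\mathbb E\sum_{y\in D}F(y,D)=N\,\mathbb EF(x,D+x)$ (the Mecke formula). Also, $\mathrm{TV}(D,D+x)\le N^{-1/2}$.

For a profile $d$, put $\psi(t)=2e^t(1-\Phi(t))+d(t)$. This function is integrable, and $t\psi(t)\to0$ as $t\to\infty$. Every $Q$ that is $d$-close to $\phi$ has $Q(|y|>t)\le\psi(t)$, so $m(d)<\infty$.

**Lemma A.1 (Acceptance forces correlation with the records).** *Suppose Assumption 3.1 and (V) hold, and let $\mathcal A$ be the event that the cosine test at level $\mu$ accepts. There is a unit vector $v=v(Y,\theta)$ such that, for every $\mu'<\mu$,*
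$$\Pr\Big(\mathcal A,\ \sum_j\langle x_j-\theta,v\rangle<N\mu'\Big)\to0.\tag{1}$$

*Proof.* Let $u=Y/\|Y\|$, or a fixed unit vector if $Y\in\{0,\bot\}$. Write
$$u=\zeta\,\theta/\|\theta\|+\sqrt{1-\zeta^2}\,v,$$
where $v\perp\theta$ is a unit vector. Put $\rho=\rho(\mu)$. By (V), $\rho$ is bounded away from one and $r\rho\sqrt p\to\infty$.

We have $\langle u,Z\rangle=\zeta\|\theta\|+sg$ with $g\sim\phi$ and $s\le\tau/r$. Also,
$$\|\theta\|=\tau\sqrt p\,(1+o_P(1)),\qquad\|Z\|=(\tau/r)\sqrt p\,(1+o_P(1)),\qquad h(r\rho)=r\rho\,(1-o(1)).$$
Hence $\zeta\ge\rho(1-o_P(1))$ on $\mathcal A$.

Let $\ell$ be the number of records and $S=\sum_j(x_j-\theta)$. Given the records and $Y$, the signal is Gaussian with mean $\sum_jx_j/(\ell+\tau^{-2})$ and covariance $I/(\ell+\tau^{-2})$. So, conditionally,
$$\theta/\tau^2-S\sim\mathcal N\big(0,(\ell+\tau^{-2})I\big).$$
In addition, $\langle S,\theta/\|\theta\|\rangle\sim\mathcal N(0,\ell)$ given $(\theta,\ell)$. Taking the inner product with $u$ gives
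$$\sqrt{1-\zeta^2}\,\langle S,v\rangle=\zeta\|\theta\|/\tau^2+O_P(\sqrt N+1/\tau).$$
The error is $o_P(N)$ because $\tau N\to\infty$.

Since $\rho\sqrt p/\tau=N\mu\sqrt{1-\rho^2}$, on $\mathcal A$ the right side is at least $N\mu\sqrt{1-\rho^2}\,(1-o_P(1))$. On the same event, $\sqrt{1-\zeta^2}\le\sqrt{1-\rho^2}\,(1+o_P(1))$. This proves (1). ∎

**Lemma A.2 (Privacy limits this correlation).** *Let $\Omega$ be a random variable that includes $\theta$. Given $\Omega$, let $D$ be a Poisson($N$) sample from $\mathcal N(\theta,I)$. Let $M_\Omega$ be $(d+\delta)$-DP for each value of $\Omega$, with $\delta N\to0$. Let an event $\mathcal A$ and a unit vector $v$ be determined by $(\Omega,M_\Omega(D))$. If $\Pr(\mathcal A)\to\pi>0$ and (1) holds for all $\mu'<\mu$, then $\mu\le m(d/\pi)$.*

*Proof.* Put $T_j=\langle x_j-\theta,v\rangle$ and $\pi_N=\Pr(\mathcal A)$. Define a measure on $\mathbb R$ by
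$$\nu(C)=N^{-1}\,\mathbb E\big[\mathbf 1_{\mathcal A}\,\#\{j:T_j\in C\}\big].$$
Draw an extra record $x$, and consider the event $\{\mathcal A,\ \langle x-\theta,v\rangle\in C\}$. If the mechanism runs on $D+x$, its probability is $\nu(C)$ by (F4). If the mechanism runs on $D$, then $x-\theta$ is independent of $(\mathcal A,v)$, and the probability is $\pi_N\phi(C)$.

Apply privacy for fixed $(\Omega,D,x)$ and average. For all $C$ and $t\ge0$,
$$\nu(C)\le e^t\pi_N\phi(C)+d(t)+\delta,\qquad\pi_N\phi(C)\le e^t\nu(C)+d(t)+\delta.\tag{2}$$
In particular, $\nu(|y|>t)\le\psi(t)+\delta$. By (F4), $\nu(\mathbb R)\to\pi$.

Along a subsequence, $\nu$ therefore converges weakly to $\pi Q$ for a probability law $Q$. The inequalities (2) pass to the limit for continuous $[0,1]$-valued test functions, and then for Borel sets. Thus $Q$ is $(d/\pi)$-close to $\phi$.

Fix $0<\mu'<\mu$ and $K>0$, and let $F_K$ clip to $[-K,K]$. Let $\mathcal G\subseteq\mathcal A$ be the event on which also $\sum_jT_j\ge N\mu'$ and $\max_jT_j\le N$. By (1) and the bound $N\nu(y>N)\le N\psi(N)+N\delta\to0$, we have $\Pr(\mathcal A\setminus\mathcal G)\to0$.

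Consider the sum
$$\sum_j\big[F_K(T_j)+(\min\{T_j,N\}-K)_+\big].$$
It is at least $N\mu'$ on $\mathcal G$, and it is always at least $-K|D|$. By Cauchy–Schwarz, $\mathbb E[|D|\mathbf 1_{\mathcal A\setminus\mathcal G}]=o(N)$. Taking the expectation of the sum on $\mathcal A$ and dividing by $N$ gives
$$\pi\mu'-o(1)\le\int F_K\,d\nu+\int_K^\infty\psi(t)\,dt+N\delta.$$
Pass to the limit and then let $K\to\infty$. We obtain $\mu'\le\int y\,dQ\le m(d/\pi)$. ∎

**Lemma A.3 (A noise law with slack).** *Let $0<\mu<m(d)$. There are constants $\eta,C>0$ and a law $Q$ with bounded $dQ/d\phi$ and mean above $\mu$, with the following property. For every Markov kernel $\mathsf K$, every law $P'$ that is $(\eta,\delta')$-close to $\mathsf KQ$ is $(d+C\delta')$-close to $\mathsf K\phi$.*

*Proof.* Take $Q_0$ that is $d$-close to $\phi$ and has mean above $\mu$. Partition $\mathbb R$ into intervals of length $1/K$ covering $[-K,K]$ and two rays. Resample each point from $\phi$ conditioned on its cell.

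This map preserves $\phi$, so the image $Q_1$ of $Q_0$ is $d$-close to $\phi$. The ratio $dQ_1/d\phi$ takes finitely many values. The mean changes by at most
$$1/K+\int_{|y|>K}(|y|+K+1)\,dQ_0,$$
which tends to zero. Choose $K$ large and $\beta>0$ small so that both $Q_1$ and $Q=(1-\beta)Q_1+\beta\phi$ have mean above $\mu$.

For $\lambda>0$, let
$$f(\lambda)=\sup_A\max\{Q(A)-\lambda\phi(A),\ \phi(A)-\lambda Q(A)\},$$
and define $f_1$ in the same way from $Q_1$. Both functions are nonnegative, non-increasing and 1-Lipschitz. For $\lambda\ge1$ we have $f_1(\lambda)\le d(\log\lambda)$. We claim that
$$f(\lambda')\le(1-\beta)f_1(\lambda)\quad\text{whenever }\lambda\ge1\text{ and }\lambda'\ge\beta+(1-\beta)\lambda.\tag{3}$$

In one direction, $Q-\lambda'\phi\le(1-\beta)(Q_1-\lambda\phi)$. In the other,
$$\phi-\lambda'Q=(1-\lambda'\beta)\phi-\lambda'(1-\beta)Q_1.$$
This is nonpositive if $\lambda'\beta\ge1$. Otherwise it is at most $(1-\lambda'\beta)(\phi-\lambda Q_1)$, because the weighted AM–GM inequality gives $\lambda'(1-\beta+\beta\lambda)\ge\lambda^{1-\beta}\lambda^\beta=\lambda$. Since $\lambda'\ge1$, (3) follows.

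As $Q_1\ne\phi$, there is $\lambda_0>1$ with $f_1(\lambda_0)>0$. For small enough $\eta$,
$$e^\eta f(\lambda e^{-\eta})\le f_1(\lambda)\qquad\text{for all }\lambda\ge1.\tag{4}$$
Indeed, for $\lambda\ge\lambda_0$ we can apply (3) with $\lambda'=\lambda e^{-\eta}$. For $\lambda<\lambda_0$, use $f(\lambda e^{-\eta})\le(1-\beta)f_1(\lambda)+\lambda_0\eta$ together with $f_1(\lambda)\ge f_1(\lambda_0)$.

Put $P=\mathsf K\phi$. Post-processing and (4) give
$$P'(A)-\lambda P(A)\le f_1(\lambda)+\delta',\qquad P(A)-\lambda P'(A)\le f_1(\lambda)+\lambda\delta'.$$
Finally, $Q\ge\beta\phi$ implies $P(A)\le(e^\eta P'(A)+\delta')/\beta$, which covers the second direction for $\lambda\ge e^\eta/\beta$. Take $C=e^\eta/\beta$. ∎

**Lemma A.4 (Stability of the filter).** *Step 1 of Algorithm 1 maps neighboring datasets to neighboring conflict-free sets $U,U'$. Under (S), $|\mathrm{irr}(U)-\mathrm{irr}(U')|=o(1/L)$ uniformly over such pairs.*

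*Proof.* Distinguish repeated records by their copy numbers, and run the two scans together. Initially one set is the other plus one element $z$. A pair not containing $z$ is treated identically in both runs. A pair $\{z,y\}$ has no effect if $y$ is absent. If $y$ is present, the larger set loses $z$ and $y$, while the smaller keeps $y$. The sets thus always differ by one element, and no conflicting pair survives.

Write $U'=U+x$ and $\ell=|U|$. If both sizes are at distance at least $2N^{3/4}$ from $N$, both scores equal 2. Otherwise $1\le\ell\le2N$.

On $U'$, let $\Delta_{ij}=\|x_i-x_j\|^2/(2p)-1$ for $i\ne j$ and $\Delta_{ii}=0$, so $|\Delta_{ij}|\le\gamma$. For a vector $a$ with zero sum,
$$\frac1p\Big\|\sum_ia_ix_i\Big\|^2=-\frac1{2p}\sum_{i,j}a_ia_j\|x_i-x_j\|^2=\|a\|^2-a^\top\Delta a.$$
So $\|B^\top B-J\|_{\rm op}$ is the maximum of $|a^\top\Delta a|$ over zero-sum unit vectors supported on $U$, and likewise for $U'$.

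A zero-sum unit vector on $U'$ splits orthogonally as $a'+a''$. Here $a'$ has zero sum on $U$, and $a''$ is a multiple of $e_x-\mathbf 1_U/\ell$. Then $\|a'\|_1\le\sqrt\ell$ and $\|a''\|_1\le2$. The maximum therefore increases by at most $4\gamma\sqrt\ell+4\gamma$ from $U$ to $U'$, and it cannot decrease.

The score changes by $O(N^{-3/4}+\gamma\sqrt N)$. This is $o(1/L)$ by (S), since $\log N\le L$. ∎

## B. Proofs

### Proof of Theorem 3.3

For an ideal update of strength $\tilde\mu\ge\mu$, the coordinates of $(Y,Z)$ are independent centered Gaussian pairs with correlation $r\rho(\tilde\mu)\ge r\rho(\mu)$. The cosine equals this correlation up to $O_P(p^{-1/2})$, uniformly in $\tilde\mu$. The test's margin $\sqrt{r\rho(\mu)}\,p^{-1/4}$ is of larger order, because $r\rho(\mu)\sqrt p\to\infty$. This proves part 1.

For part 2, pass to a subsequence on which the acceptance probability tends to $\pi$. Apply Lemmas A.1 and A.2 with $\Omega=(\theta,W_0)$.

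For necessity, let the client draw a vector independent of everything, with the marginal law of the ideal update. The KL divergence of the ideal joint law of $(Y,Z)$ from this product law is
$$-\tfrac p2\log\big(1-r^2\rho(\mu)^2\big)=O\big((r\tau N)^2\big).$$
The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, by the Bretagnolle–Huber inequality. ∎

### Proof of Theorem 3.4

Take $Q$ from Lemma A.3, with mean $m>\mu$, and fix $\sigma\in(\mu/m,1)$. Since $dQ/d\phi$ is bounded, $Q$ is sub-Gaussian.

**Privacy.** Step 5 is post-processing. By Lemma A.4, it suffices to compare steps 2–4 on conflict-free sets $U$ and $U'=U+x$. Primes denote quantities computed from $U'$, and $\ell=|U|$.

Suppose first that one score exceeds 1. That run returns $\bot$. The other score is eventually at least $3/4$, so the other run passes step 3 with probability at most $\frac12e^{-L}$. The output laws are then within total variation $\delta$.

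Suppose now that both scores are at most 1. Let $q,q'$ be the probabilities of passing step 3. Lemma A.4 and the Laplace noise imply that $q/q'$ and $(1-q)/(1-q')$ are $e^{o(1)}$.

Put $w=(x-\bar x)/\sqrt p$ and $\omega^2=\ell/(\ell+1)$. Couple the runs by $G'=(G,g)$, and let $\bar G$ be the average of the entries of $G'$. Direct calculation gives
$$\frac{\bar x'-\bar x}{\sqrt p}=\frac w{\ell+1},\qquad B'B'^\top=BB^\top+\omega^2ww^\top,\qquad B'G'=BG+(g-\bar G)w.$$
Let
$$A=\frac{\sigma mN}{\sqrt p}\bar x+\sigma BG,\qquad\Sigma'=I-\sigma^2B'B'^\top.$$
Since $\|B'\|_{\rm op}^2\le1+\kappa$, we have $\Sigma'\succeq\kappa I$ and $\|w\|\le2$. Given $G'$,
$$X\sim\mathcal N\big(A,\ \Sigma'+\sigma^2\omega^2ww^\top\big),\qquad X'\sim\mathcal N\Big(A+\sigma\Big(g+\frac{mN}{\ell+1}-\bar G\Big)w,\ \Sigma'\Big).\tag{5}$$

Define a kernel $\mathsf K$ as follows. On input $g\in\mathbb R$, return $\bot$ with probability $1-q$. Otherwise draw $G\sim Q^{\otimes\ell}$ and return
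$$\tilde X\sim\mathcal N(A+\sigma\omega gw,\ \Sigma').$$
By the first formula in (5), the output law on $U$ is *exactly* $\mathsf K\phi$.

We next compare the output law on $U'$ with $\mathsf KQ$. Except with probability $O(\delta^2)$,
$$|g|=O(\sqrt L)\qquad\text{and}\qquad|\bar G-m|=O(\sqrt{L/N}).$$
Also $|\ell-N|\le N^{3/4}$. On this event, the conditional means of $X'$ and $\tilde X$ differ by
$$O\big(N^{-1/4}+\sqrt{L/N}\big)=o(L^{-1/2}).$$
Their common covariance is at least $\kappa I$. In either direction, the log-likelihood ratio is therefore $\mathcal N(b^2/2,b^2)$ with $b=o(L^{-1/2})$. It exceeds $b^2/2+2b\sqrt L=o(1)$ with probability at most $\delta^2$.

Average over $G'$ and include step 3. The output law on $U'$ is then $(o(1),O(\delta^2))$-close to $\mathsf KQ$, uniformly in $U$ and $x$. By Lemma A.3, the two output laws are $(d+O(\delta^2))$-close. They are thus eventually $(d+\delta)$-close.

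**Accuracy.** By (F1), the expected number of conflicting pairs is at most $N^2N^{-25/8}\to0$. We may therefore compute $\bar x$ and $B$ from the whole sample, whose size is $\ell=N+O_P(\sqrt N)$.

Given $\ell$, we have $B=\Gamma J/\sqrt p$ for a standard Gaussian matrix $\Gamma$, and $B$ is independent of $\bar x\sim\mathcal N(\theta,I/\ell)$. By (F2), the score is $o_P(1)$. So step 3 is passed with probability tending to one.

Consider
$$R=\sigma BG+(I-\sigma^2BB^\top)^{1/2}W,$$
using the positive part of the matrix on the vanishingly rare event that it is not positive semidefinite. Given $\ell$, the vector $R$ is rotation invariant and independent of $\bar x$. Its law is thus determined by that of its norm.

Let $\Pi$ project onto the column space of $B$, which has dimension $\ell-1$. Then $\|(I-\Pi)R\|^2=\|(I-\Pi)W\|^2$ is $\chi^2_{p-\ell+1}$, independently of $(B,G,\Pi W)$. With probability tending to one, the remaining part is
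$$\|\Pi R\|^2=\sigma^2\|BG\|^2+\|\Pi W\|^2-\sigma^2\|B^\top W\|^2+2\sigma\big\langle BG,(I-\sigma^2BB^\top)^{1/2}W\big\rangle.$$
We estimate its terms as follows.

- $\|BG\|^2$ has the law of $\|JG\|^2\chi_p^2/p$, so it is $V_QN+O_P(\sqrt N)$.
- $\|\Pi W\|^2=\ell-1+O_P(\sqrt N)$.
- $\|B^\top W\|^2$ has the law of $\|W\|^2\chi^2_{\ell-1}/p$, so it is $N+O_P(\sqrt N)$.
- The inner product has conditional mean zero and variance at most $\|BG\|^2$, so it is $O_P(\sqrt N)$.

With $c_1^2=1+\sigma^2(V_Q-1)N/p$, we get
$$\frac{\|R\|^2-c_1^2p}{\sqrt{2p}}=\frac{\chi^2_{p-\ell+1}-(p-\ell+1)}{\sqrt{2p}}+o_P(1).$$
Given $\ell$, the last term is independent of the chi-square variable. By (F3), the left side converges to $\phi$ in total variation. So does $(c_1^2\chi_p^2-c_1^2p)/\sqrt{2p}$, because $c_1\to1$. Rotation invariance now gives
$$\mathrm{TV}\big(\mathrm{Law}(R\mid\ell),\ \mathcal N(0,c_1^2I)\big)\to0\quad\text{in probability.}$$

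The independent term $\sigma mN(\bar x-\theta)/\sqrt p$ is Gaussian given $\ell$, with variance per coordinate
$$\frac{\sigma^2m^2N^2}{\ell p}=\frac{\sigma^2m^2N}p+o_P(p^{-1/2}).$$
Changing the variance of $\mathcal N(0,c_0^2I_p)$ by $o(p^{-1/2})$ has vanishing KL divergence. Hence $X$ is within total variation $o(1)$ of $\mathcal N(\sigma mN\theta/\sqrt p,\ c_0^2I)$, and step 5 produces the claimed law. None of the error bounds depends on $\theta$. ∎

### Proof of Theorem 3.5

Suppose the limit superior of the acceptance probability were $\pi'\ge\pi$. Theorem 3.3 would give $m(d/\pi)\ge m(d/\pi')\ge\mu$. This proves part 1.

For part 2, with probability $\pi$ run the mechanism of Theorem 3.4 for the profile $d/\pi$, and otherwise return $\bot$. This multiplies the additive privacy term by $\pi$, so the result is $(d+\delta)$-DP. When the mechanism runs, the test's view is within total variation $o(1)$ of its view of an ideal update. ∎

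### Proof of Theorem 3.6

Since $\mu_i<m_{\epsilon_i}$, Theorem 3.4 supplies the honest mechanisms. At total variation cost $o(1)$, replace their outputs by conditionally independent ideal updates.

An honest $Y_j$ is then a reference of quality $r=\rho_j$, and
$$r\tau N_i=\Theta\big((\tau N)^2/\sqrt p\big)\to\infty.$$
Consistency of $i\ne j$ with $j$ is exactly the cosine test at level $\mu_i$.

By Theorem 3.3, all honest pairs are consistent with probability tending to one, so all honest clients are accepted. A dishonest client must be consistent with at least one honest client to be accepted. If it is $(\epsilon,\delta)$-DP with $m_\epsilon<\mu_i$, each of these finitely many events has vanishing probability. ∎

### Proofs of the corollaries

*Corollary 4.1.* Each record is marginally $\mathcal N(0,(1+\tau^2)I)$. By (F1), no record is clipped with probability tending to one. Without clipping, and given the sample size $\ell$, the update $Y_{\rm G}$ is $\ell/N$ times an ideal update of strength
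$$\mu_\ell=\frac\ell N\sqrt{\frac p{\ell+c^2/\mu^2}}=\mu\,(1+o_P(1)).$$
The cosine ignores positive scaling, so the first claim follows from Theorem 3.3.

For the second, fix $\mu_1\in(\mu,m_\epsilon)$ and run the shaped mechanism at strength $\mu_1$. Draw an independent $\ell'\sim\mathrm{Poisson}(N)$. With probability tending to one, $0<\mu_{\ell'}<\mu_1$. In that case, add Gaussian noise to lower the strength to $\mu_{\ell'}$ and multiply by $\ell'/N$. Otherwise return $\bot$. ∎

*Corollary 4.2.* If $\mu<m_\epsilon$, apply Theorem 3.4 at a strength $\mu_1\in(\mu,m_\epsilon)$. Its error is $(1+o_P(1))\,p/(N\mu_1)$, uniformly in $\theta$.

If $\mu>m_\epsilon$, choose $\mu_1\in(m_\epsilon,\mu)$ and $K$ with $K^2\mu^2>1+K^2\mu_1^2$. Use the prior with $\tau=K\sqrt p/N$ and the reference $Z=\theta$, so that (V) holds. An error of at most $p/(N\mu)$ implies, outside an event of vanishing probability,
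$$\cos\angle(\hat\theta,\theta)\ge\sqrt{1-\frac{1+o(1)}{K^2\mu^2}}>\rho(\mu_1).$$
The test at level $\mu_1$ then accepts. By Theorem 3.3 this has vanishing probability for every sequence of $(\epsilon,\delta)$-DP estimators. The infimum over $\theta$ is at most the average under the prior. ∎

*Corollary 4.3.* Given the $e$-th blocks of the records, update $e$ is independent of the $e$-th signal block. Lemma A.1 thus gives a unit vector $v_e$ satisfying (1) at level $\mu_e$ for that block.

Put $\bar\mu=(\sum_e\mu_e^2)^{1/2}$. On the event that all tests accept, the unit vector $(\mu_ev_e/\bar\mu)_{e\le E}$ satisfies (1) at level $\bar\mu$. Apply Lemma A.2, with $\Omega$ containing all signals and references. ∎

*Corollary 4.4.* The pooled sample is Poisson($kN$). The average of $k$ ideal updates with parameters $(N,\mu)$ is an ideal update with parameters $(kN,\mu/\sqrt k)$. If $m_\epsilon<\mu/\sqrt k$, apply Theorem 3.3 to the average.

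If $m_\epsilon>\mu/\sqrt k$, use Theorem 3.4 to imitate this average by some $\bar Y$. Draw independent standard Gaussian vectors $W_1,\dots,W_k$ with average $\bar W$, and output
$$Y_i=\bar Y+\frac{\sqrt p}{N\mu}(W_i-\bar W),\qquad i=1,\dots,k.$$
When $\bar Y$ is ideal, these vectors are jointly Gaussian given $\theta$, uncorrelated, and ideal of strength $\mu$. ∎

## C. Limitations and future work

The results are asymptotic and concern fixed budgets. We report no experiments and do not claim that the limiting constants are reached at present model sizes.

The sharp threshold relies on isotropic Gaussian records with a common mean, Poisson dataset sizes, and add/remove neighbors. Verification also requires that the client learn about the current signal only through its protected records. A client that already knows $\theta$ can send an ideal update at no privacy cost.

The converse in Theorem 3.3 does not require $N\ll p$, but the matching mechanism does. For several rounds we prove the verification bound only. The threshold for $N\gtrsim p$, and a shaped mechanism for gradients chosen adaptively during training, remain open.
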